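# Statistical Analysis of Local Outlier Factors in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local anomaly scores, such as the Local Outlier Factor (LOF) and the distance-to-measure ratio $\mathrm{DTMF}_2$, divide the nearest-neighbor (NN) distance of a point by those of its neighbors. The usual reason for this division is that clusters have unequal densities. We ask whether it helps when the normal data form a single Gaussian cluster. We derive the high-dimensional limiting distribution of these scores under Huber's contamination model, for a general covariance and a fixed or slowly growing number $k$ of neighbors. After normalization, all of them reduce to the same explicit quadratic form plus independent noise of variance $O(1/k)$. This gives their limiting ROC curves. We then prove an inequality, valid for every covariance matrix, which implies that for growing $k$ the local scores are at least as powerful as the NN distance against isotropic perturbations. When the dimension is much larger than $\log n$ they are strictly more powerful, and the gain can be arbitrarily large. For perturbations along the first principal axis the comparison is reversed.

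## 1 Introduction

An unsupervised anomaly detector gives each observation a score and flags the observations with the most extreme scores. Two families of scores are built from nearest neighbors. *Distance scores* measure how far a point is from its $k$ nearest neighbors. They include $k^{\mathrm{th}}\mathrm{NN}$ [11], $k\mathrm{NN}$ [3] and the empirical distance-to-measure (DTM) [5]. *Local scores* divide such a distance by its typical value among the neighbors. They include LOF [4], its simplified version SLOF [12], and the score $\mathrm{DTMF}_2$ of Gu, Akoglu and Rinaldo [8].

The theory in [8] concerns distance scores, but on the three datasets of highest dimension in that paper the local scores perform much better. Local scores were designed for data made of clusters of different densities, and this motivation does not involve the dimension. We therefore ask: *in high dimensions, does dividing by the neighbors' scores help even when there is only one cluster?*

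Several earlier works bear on this question. Radovanović et al. [10] showed that nearest neighbors in high dimensions tend to lie closer to the mean than typical points. Angiulli [2] showed that both $k\mathrm{NN}$ and LOF concentrate as the dimension grows. Anderberg et al. [1] analyzed density ratios in a small-radius limit through the local intrinsic dimension. Wilkinghoff and Tan [13] related the variability of $k\mathrm{NN}$ scores to a lower bound on detection performance. The mass of a single randomly centered ball is well understood from lossy source coding [6] and Gaussian quantization [7], and we borrow the exponential tilting used in [6]. A local score, however, also depends on where the neighbors fall inside that ball, and on their own neighborhoods. To our knowledge, its high-dimensional ROC curve has not been derived before.

In this paper we answer the question for Gaussian data. The neighbors of a point nearly copy its high-variance coordinates and redraw its low-variance ones. Their scores therefore reproduce part of the point's ordinary fluctuation, and the division cancels that part. We compute the cancellation exactly. We then prove that, against isotropic perturbations, it never shrinks the signal by more than it shrinks the fluctuation.

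## 2 Empirical Performance of Local Scores

Table 1 reproduces the observations that motivate our question. The distance scores are close to one another on each dataset. The local scores are far better on the first three datasets and worse on the last two.

**Table 1.** AUC values reported in [8, Table 2].

| | $n$ | $d$ | $k\mathrm{NN}$ | $k^{\mathrm{th}}\mathrm{NN}$ | $\mathrm{DTM}_2$ | LOF | $\mathrm{DTMF}_2$ |
|---|---|---|---|---|---|---|---|
| gisette | 3850 | 4970 | 0.5696 | 0.5429 | 0.5692 | 0.6753 | 0.7051 |
| isolet | 4886 | 617 | 0.6810 | 0.6480 | 0.6796 | 0.7330 | 0.7645 |
| letter | 4586 | 617 | 0.7162 | 0.6826 | 0.7149 | 0.7846 | 0.8096 |
| madelon | 1430 | 500 | 0.5608 | 0.5552 | 0.5607 | 0.5450 | 0.5546 |
| cancer | 385 | 30 | 0.9780 | 0.9756 | 0.9773 | 0.8097 | 0.6937 |
| ionosphere | 242 | 33 | 0.9832 | 0.9803 | 0.9824 | 0.9450 | 0.9372 |

Our results identify a mechanism that produces differences of both signs. They do not predict the entries of the table, since these data are not Gaussian and our limit requires $k/n\to0$.

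## 3 Theoretical Analysis

We first describe the model and the spectral quantities that govern it. We then give an expansion of the local scores and use it to compare the two families. The proofs are in the Appendix.

### 3.1 Problem Setup

Let $X_1,\dots,X_n$ be i.i.d. from the Huber mixture
$$P=(1-\varepsilon)P_0+\varepsilon P_1,\qquad P_0=N(0,\Sigma),\qquad P_1=N(0,\Sigma+\tau I_d).$$
An observation is *normal* or *anomalous* according to the component that generated it. All scores are invariant under isometries, so we take $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d>0$.

We study the score of a further independent point $X_0$ within the dataset $\{X_0,\dots,X_n\}$. Taking $X_0\sim P_0$ or $X_0\sim P_1$ gives the in-sample score of a normal or an anomalous observation. Let $N_k(x)$ be the set of the $k$ data points nearest to $x$, excluding $x$ itself.

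**Definition 3.1 (Scores).** The *distance scores* are
$$\hat d_q(x)=\Big(\frac1k\sum_{y\in N_k(x)}\|x-y\|^q\Big)^{1/q},\qquad 1\le q\le\infty .$$
Put $\bar r(x)=\frac1k\sum_{y\in N_k(x)}\max\{\|x-y\|,\hat d_\infty(y)\}$. The *local scores* are
$$\frac1{\mathrm{DTMF}_q(x)}=\frac{\hat d_q(x)}{\frac1k\sum_{y\in N_k(x)}\hat d_q(y)},\qquad \mathrm{SLOF}(x)=\frac1k\sum_{y\in N_k(x)}\frac{\hat d_\infty(x)}{\hat d_\infty(y)},\qquad \mathrm{LOF}(x)=\frac1k\sum_{y\in N_k(x)}\frac{\bar r(x)}{\bar r(y)}.$$

Large values indicate anomalies. The *profile* of a point $x$ is $v(x)=(x_i^2/\sigma_i)_{i\le d}$. Let $L=\log(n/k)$. For $t>0$ and $v\in[0,\infty)^d$, put $a_i(t)=\sigma_i/(\sigma_i+t)$ and
$$K(t,v)=\frac12\sum_i\big[-\log(1-a_i(t))-a_i(t)+a_i(t)^2v_i\big],\qquad R(t,v)=t\sum_i a_i(t)\big[1+(1-a_i(t))v_i\big].$$
The function $K(\cdot,v)$ decreases strictly from $\infty$ to $0$. Starting from $v^{(0)}=(1,\dots,1)$, define $\lambda_j$, $R_j$ and $v^{(j+1)}$ by
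$$K(\lambda_j,v^{(j)})=L,\qquad R_j=R(\lambda_j,v^{(j)}),\qquad v_i^{(j+1)}=a_i(\lambda_j)^2v_i^{(j)}+1-a_i(\lambda_j).$$
Informally, $v^{(j)}$ is the mean profile after $j$ steps in the neighbor graph, and $R_j$ is the squared NN distance there. We abbreviate
$$\lambda=\lambda_0,\qquad a_i=a_i(\lambda_0),\qquad b_i=a_i(\lambda_1),\qquad \nu=\sum_ia_i^2,\qquad \langle f\rangle=\frac1\nu\sum_ia_i^2f_i .$$
A neighbor of $x$ inherits about a fraction $a_i$ of the coordinate $x_i$. Thus $\nu$ is the effective number of directions that the sample resolves. It satisfies $\nu\le\min\{d,2L\}$.

All parameters may depend on $n$. We make the following assumptions as $n\to\infty$.

- **Assumption (A0):** $\nu\to\infty$ and $\log k=o(\sqrt\nu)$.
- **Assumption (A1):** $\langle a^2(1-a)\rangle\ge c_0$ for a constant $c_0>0$.
- **Assumption (A2):** $\varepsilon\le1/2$, and $\tau\sum_i(\sigma_i+\lambda)^{-1}/\sqrt{2\nu}\to\delta\in(0,\infty)$.

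Assumption (A0) allows any fixed $k\ge1$. Assumption (A1) says that a positive fraction of the resolved directions have variance comparable to $\lambda$. Suppose that $\log k=o(\sqrt{\log n})$. Then both assumptions hold if $\sigma_i\asymp i^{-s}$ with $s>1/2$ and $d\ge\log n$. They also hold if $\Sigma$ has bounded condition number and $d\asymp\log n$. Assumption (A2) puts the anomalies at the scale where the distance scores have nontrivial power.

**Definition 3.2 (Local filter).** Let
$$\kappa=\frac{\lambda_1R_0}{\lambda_0R_1},\qquad \gamma=\frac{\sum_ia_ib_i(1-a_i)(1-2a_i)}{\sum_ia_i^2(3-2a_i)},\qquad g_i=1-\kappa a_i(b_i+\gamma).$$
The *gain*, *variance* and *sampling noise* of the filter $g$ are
$$G=\frac{\sum_i(1-a_i)g_i}{\sum_i(1-a_i)},\qquad V=\langle g^2\rangle,\qquad S=\frac{\kappa^2}{\nu}\sum_i\Big[b_i^2(1-a_i)(1-a_i+2a_i^2)-\gamma^2a_i^2(3-2a_i)\Big].$$

These quantities depend only on $n/k$ and the spectrum of $\Sigma$.

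### 3.2 Expansion of the local scores

**Theorem 3.3.** *Assume (A0)–(A2). Let $X_0=Z+H$, where $Z\sim P_0$, $H$ and the sample are independent, and*
$$M(H):=\sum_i\frac{H_i^2}{\sigma_i+\lambda}=O_P(\sqrt\nu).$$
*Then every distance score $\hat d$ and every local score $F$ satisfy*
$$\frac{\hat d(X_0)^2-R_0}{\lambda\sqrt{2\nu}}=\frac1{\sqrt{2\nu}}\sum_i\frac{X_{0i}^2-\sigma_i}{\sigma_i+\lambda}+o_P(1),\tag{1}$$
$$\frac{R_0}{\lambda\sqrt{2\nu}}\log\frac{R_1F(X_0)^2}{R_0}=\frac1{\sqrt{2\nu}}\sum_i g_i\,\frac{X_{0i}^2-\sigma_i}{\sigma_i+\lambda}+\Xi_n .\tag{2}$$
*The bounded-Lipschitz distance between $N(0,S/k)$ and the conditional law of $\Xi_n$ given $X_0$ tends to zero in probability.*

Expansion (1) is a Gaussian counterpart of the second-order results in [6] and serves only as our baseline. The new statement is (2). Its filter is close to $1$ in directions with $\sigma_i\ll\lambda$, and it damps the leading directions.

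**Remark.** Two features of the filter would be missed by treating the neighbors as typical points. The neighbors have an atypical profile, so their scores use the parameter $\lambda_1$ in place of $\lambda$. They are also conditioned to lie in a ball whose radius depends on $X_0$, which produces the term $\gamma$.

### 3.3 Local versus distance scores: theoretical guarantees

The next result is deterministic and uses none of the assumptions.

**Theorem 3.4.** *For every positive definite $\Sigma$ and all $1\le k<n$, the following hold.*

1. *$V\le1-\langle a\rangle/9$, $\ 0\le S\le2$, and $|1-g_i|\le2a_i$ for all $i$.*
2. *$G\ge\sqrt V$, with equality if and only if $\Sigma$ is a multiple of the identity.*
3. *$g_1=\min_ig_i\le\sqrt V$.*

Part 2 is the central inequality. The filter multiplies the mean shift of an isotropic anomaly by $G$, and it multiplies the standard deviation of a normal score by $\sqrt V$.

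We define the ROC curve and the AUC of a score from its two distributions under $X_0\sim P_0$ and $X_0\sim P_1$. Let $\Phi$ be the standard normal c.d.f., let $z_\alpha=\Phi^{-1}(1-\alpha)$, and define the *relative efficiency*
$$\mathcal E=\frac{G^2}{V+S/k}.$$

**Corollary 3.5.** *Assume (A0)–(A2) and fix a false alarm level $\alpha\in(0,1)$. Up to terms tending to zero, the power and the AUC are*

| | Power | AUC |
|---|---|---|
| distance scores | $\Phi(\delta-z_\alpha)$ | $\Phi(\delta/\sqrt2)$ |
| local scores | $\Phi(\delta\sqrt{\mathcal E}-z_\alpha)$ | $\Phi(\delta\sqrt{\mathcal E/2})$ |

*If $k\to\infty$, then $\liminf\mathcal E\ge1$. If $d/\nu\to\infty$, and in particular if $d/\log n\to\infty$, then*
$$\mathcal E\ge\frac{1-o(1)}{1-\langle a\rangle/9+2/k}.$$
*In that case $\liminf\mathcal E>1$ whenever $k\ge19/c_0$.*

So when $d\gg\log n$, a constant number of neighbors makes every local score more powerful than every distance score, at every level.

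The advantage has a price. Suppose that $X_0$ is displaced along the first principal axis, with $M(H)/\sqrt{2\nu}\to\delta$, and that $V+S/k$ stays away from zero. The same proof gives the same table with $\sqrt{\mathcal E}$ replaced by $g_1/\sqrt{V+S/k}$. By part 3 of Theorem 3.4, this is at most $1$.

### 3.4 Illustrative examples

In these examples $\log k=o(\sqrt{\log n})$. The computations are in Appendix C.

*Power-law spectrum.* Let $\sigma_i=1/i$ and $d/\log n\to\infty$. In the limit,
$$\mathcal E\approx\frac1{0.506+0.455/k}.$$
The local scores win for every $k\ge1$. With $k=10$, a $k\mathrm{NN}$ AUC of $0.70$ corresponds to a LOF AUC of $0.76$, and $0.90$ corresponds to $0.96$. On the other hand, $g_1\to0$. Along the first principal axis the AUC of LOF therefore tends to $1/2$ for every fixed $\delta$.

*Nearly low-rank spectrum.* Let $r\asymp\log n$ eigenvalues equal $1$, let the others have sum $o(1)$, and let $d/r\to\infty$. By taking the constant $\lim L/r$ large, we can make $\mathcal E$ arbitrarily large, uniformly in $k$.

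*Flat spectrum in moderate dimension.* Let $\Sigma=I_d$ and $d\asymp\log n$. Then $\mathcal E=V/(V+S/k)\le1$, so the division only adds noise.

## 4 Conclusions

We have derived the limiting ROC curves of LOF, SLOF and DTMF for a single high-dimensional Gaussian cluster. Local normalization acts there as a spectral filter, which the score applies without estimating the covariance. With enough neighbors, this filter cannot hurt against isotropic perturbations, and it strictly helps when $d\gg\log n$. It cannot help along the first principal axis.

The limit theorem is restricted to Gaussian data and slowly growing $k$, so it does not cover the choice $k=0.03n$ used in [8]. Its large parameter $\nu$ is at most $2\log(n/k)$, so convergence may be slow. The inequalities of Theorem 3.4 hold exactly for all $n$, $k$ and $d$.

---

# Appendices

## A Preliminary Results

The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $n$.

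Let $p\in\mathbb R^d$ have profile $v$. Put $z_i=p_i/\sqrt{\sigma_i}$ and $D=\|Y-p\|^2$. Define the tilted measure $Q_{p,t}=\bigotimes_iN(a_i(t)p_i,\,ta_i(t))$ and the functions
$$J(t,v)=\sum_ia_i(t)^2\big[1+2(1-a_i(t))v_i\big],$$
$$\rho(t,v)=R(t,v)+2t\big(K(t,v)-L\big)=t\sum_i\big[a_i(t)v_i-\log(1-a_i(t))\big]-2tL .$$
Completing the square gives
$$\frac{dP_0}{dQ_{p,t}}(Y)=\frac kn\exp\frac{D-\rho(t,v)}{2t}.\tag{3}$$
Under $Q_{p,t}$ we can write, with $\xi_i$ i.i.d. standard normal,
$$\frac{Y_i}{\sqrt{\sigma_i}}=a_i(t)z_i+\sqrt{1-a_i(t)}\,\xi_i,\qquad \frac Dt=\sum_ia_i(t)\big(\xi_i-\sqrt{1-a_i(t)}\,z_i\big)^2.\tag{4}$$
Hence $D/t$ has mean $R(t,v)/t$ and variance $2J(t,v)$. Since $t\,a_i'(t)=-a_i(t)(1-a_i(t))$, we also have
$$t\,\partial_tK=-J/2,\qquad \partial_t\rho=2(K-L).\tag{5}$$
In particular, $\rho(\cdot,v^{(j)})$ attains its maximum $R_j$ at $\lambda_j$. We write
$$\rho_j(p)=\rho(\lambda_j,v(p))=R_j+\lambda_j\sum_ia_i(\lambda_j)\big(v_i(p)-v_i^{(j)}\big).\tag{6}$$

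The first lemma is a local limit theorem of a standard kind.

**Lemma A.1.** *Let $U=\sum_i\alpha_i(\xi_i+\beta_i)^2$, where $0\le\alpha_i\le2$, $N=\sum_i\alpha_i^2\to\infty$ and $\sum_i\alpha_i^2\beta_i^2=O(N)$. Then the density of $(U-\mathbb EU)/\sqrt{\operatorname{Var}U}$ converges uniformly to the standard normal density $\varphi$.*

*Proof.* We have $\operatorname{Var}U\asymp N$. For $l\ge3$, the $l$th cumulant of $U$ is $2^{l-1}(l-1)!\sum_i\alpha_i^l(1+l\beta_i^2)=O(N)$. So the standardized variable converges weakly to $N(0,1)$.

For $N\ge16$, the modulus of its characteristic function at $s$ is at most
$$\prod_i\Big(1+\frac{4\alpha_i^2s^2}{\operatorname{Var}U}\Big)^{-1/4}\le\Big(1+\frac{16s^2}{\operatorname{Var}U}\Big)^{-N/16}\le\frac1{1+cs^2}.$$
Both steps use Bernoulli's inequality. Fourier inversion and dominated convergence finish the proof. ∎

**Lemma A.2.** *Let $\theta=\lambda/\lambda_1$ and $\bar a=\langle a\rangle$. For every $\Sigma$ and all $k<n$:*

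- *(a) $\lambda/e\le\lambda_j\le\lambda$ for all $j$, $\ \theta\le6/5$, and $a_i\le b_i\le\theta a_i$.*
- *(b) $1/\theta\le\kappa\le8/7$, and $1/\kappa\ge1-\langle(1-a)^2\rangle/\langle2/a-1\rangle$.*
- *(c) $-3/20\le\gamma\le2/5$, and $\bar a+\gamma\ge1/3$.*
- *(d) $R_j-R_{j+1}\ge c\lambda\sum_ia_i^4(1-a_i)$ for $j=0,1$.*

*Proof.* (a) By induction, $v^{(j)}\in[0,1]^d$. Since $K$ increases in $v$, we get $\lambda_j\le\lambda$. For $t\le\lambda$ we have $J(t,0)\ge\nu$. So (5) gives $K(\lambda/e,0)\ge K(\lambda,0)+\nu/2=L$, and hence $\lambda_j\ge\lambda/e$.

Next, $v_i^{(1)}=1-a_i(1-a_i)\ge3/4$. For $v\in[0,1]$, the map $x\mapsto x^2(1+2(1-x)v)$ increases on $[0,1]$. Therefore
$$\sum_ia_i^3(1-a_i)=2\big(L-K(\lambda,v^{(1)})\big)=\int_{\lambda_1}^{\lambda}J(t,v^{(1)})\frac{dt}t\ge\log\theta\sum_ia_i^2\Big(1+\frac32(1-a_i)\Big).\tag{7}$$
Since $6x(1-x)\le1+\frac32(1-x)$, we obtain $\theta\le e^{1/6}<6/5$. Finally, $b_i=\theta a_i/(1+(\theta-1)a_i)$.

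(b) By definition,
$$\kappa=\frac{\sum_ia_i(2-a_i)}{\sum_ib_i\big(1+(1-b_i)v_i^{(1)}\big)}.$$
The denominator is at most $\theta$ times the numerator. It increases in each $b_i$, so it is at least $\sum_ia_i(2-a_i)-\sum_ia_i^2(1-a_i)^2$. This gives the bound on $1/\kappa$. It also gives $\kappa\le8/7$, because $x(1-x)^2\le(2-x)/8$ on $[0,1]$.

(c) We have $\gamma=\langle f\rangle/(3-2\bar a)$, where $f_i=(b_i/a_i)(1-a_i)(1-2a_i)$. The product $(1-x)(1-2x)$ lies in $[0,1-2x]$ for $x\le1/2$, and in $[-1/8,0]$ for $1/2\le x\le1$. Hence
$$-\frac3{20}\le f_i\le\frac25(3-2a_i),\qquad f_i\ge1-3a_i+2a_i^2-\frac{a_i}{20}.$$
The first pair of inequalities bounds $\gamma$. The last one, together with $\langle a^2\rangle\ge\bar a^2$, gives $(\bar a+\gamma)(3-2\bar a)\ge1-\bar a/20\ge(3-2\bar a)/3$.

(d) Since $R_j\ge\rho(\lambda_{j+1},v^{(j)})$,
$$R_j-R_{j+1}\ge\lambda_{j+1}\sum_ia_i(\lambda_{j+1})\big(v_i^{(j)}-v_i^{(j+1)}\big).$$
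Here $v_i^{(0)}-v_i^{(1)}=a_i(1-a_i)$. Also $(1+a_i)v_i^{(1)}=1+a_i^3$, so
$$v_i^{(1)}-v_i^{(2)}=(1-b_i)\big((1+b_i)v_i^{(1)}-1\big)\ge a_i^3(1-a_i)/\theta .$$
Now apply (a). ∎

We record two consequences of the assumptions. By (A1) and Cauchy–Schwarz, $\sum_i(1-a_i)^2\ge c_0^2\nu$. Also $d\le2\nu+2\sum_i(1-a_i)^2$. Together with (A2), these give
$$\sum_i(1-a_i)^2\ge cd,\qquad \tau/\lambda\asymp\sqrt\nu/d\to0.\tag{8}$$

## B Proof of Theorems

### B.1 Proof of Theorem 3.3

By (A0), we can choose sequences with
$$\log(k\nu)\ll u_0\ll u_1\ll u_2\ll\sqrt\nu,$$
where $\ll$ means that the ratio tends to zero. For deterministic weights with $|w_i|\le Ca_i$,
$$\sum_iw_i\big(v_i(X_0)-1\big)=\sum_iw_i\Big(\frac{Z_i^2}{\sigma_i}-1\Big)+\sum_i\frac{w_iH_i^2}{\sigma_i}+O_P(\nu^{1/4})=O_P(\sqrt\nu).\tag{9}$$
Indeed, given $H$, the cross term is centered with variance at most $CM(H)$. In Steps 1–3 we condition on a value of $H$ with $M(H)\le\sqrt{\nu u_0}$. Such values have probability tending to one.

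**Step 1: Typical points.** For $j=0,1,2$, let $\mathcal T_j$ be the set of points $p$ such that
$$\Big|\sum_ia_i(\lambda_j)^l\big(v_i(p)-v_i^{(j)}\big)\Big|\le C_0\sqrt{\nu u_j}\qquad\text{for }l=1,2.$$
Consider the Markov chain with $W_0=X_0$ and $W_{j+1}\mid W_j\sim Q_{W_j,\lambda_j}$. By (4), the variables $W_{ji}/\sqrt{\sigma_i}$, $i\le d$, are independent Gaussians. Their variances are $v_i^{(j)}\le1$, and their means are at most $|H_i|/\sqrt{\sigma_i}$ in absolute value.

Each sum above, evaluated at $W_j$, therefore has three parts: a centered weighted chi-square, a centered Gaussian of variance at most $CM(H)$, and a constant at most $CM(H)$. For weights $\alpha_i\ge0$, [9, Lemma 1] gives
$$\mathbb P\Big(\Big|\sum_i\alpha_i(\xi_i^2-1)\Big|>2\|\alpha\|_2\sqrt u+2\|\alpha\|_\infty u\Big)\le2e^{-u}.$$
Hence, for a large enough constant $C_0$,
$$\mathbb P(W_j\notin\mathcal T_j)\le4e^{-u_j}.\tag{10}$$

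**Step 2: The neighborhood of a typical point.** For a constant $C_1\ge2$, put
$$B_j(p)=\{y:\|y-p\|^2\le\rho_j(p)+C_1\lambda u_j\}.$$
Call a set of observations *$j$-regular at $p$* if it contains

- at least $k+1$ normal points in $B_j(p)$,
- no normal point at squared distance less than $\rho_j(p)-C_1\lambda u_j$ from $p$, and
- no anomalous point in $B_j(p)$.

We claim that, for $C_1$ large enough and uniformly in $p\in\mathcal T_j$, a set of $n-j$ independent draws from $P$ fails to be $j$-regular at $p$ with probability at most $6e^{-u_j/2}$. Write $u=u_j$ and $v=v(p)$.

For the first condition, note that $|K(\lambda_j,v)-L|\le C\sqrt{\nu u}$, and that $J(t,v)\asymp\nu$ for $t\in[\lambda_j/2,2\lambda_j]$. By (5), there is a $t$ with
$$K(t,v)=L-u,\qquad |t/\lambda_j-1|\le C\sqrt{u/\nu},\qquad|\rho(t,v)-\rho_j(p)|\le C\lambda u.$$
So $R(t,v)=\rho(t,v)+2tu\le\rho_j(p)+C_1\lambda u$ if $C_1$ is large. By (3), (4) and Lemma A.1,
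$$P_0(B_j(p))\ge\frac kn\,e^{u-1/2}\,Q_{p,t}\big(R(t,v)-t\le D\le R(t,v)\big)\ge\frac{cke^u}{n\sqrt\nu}.$$
The number of normal points in $B_j(p)$ is thus binomial with mean at least $ke^{u/2}$. By Chebyshev's inequality, it is at most $k$ with probability at most $4e^{-u/2}$.

By (3) with $t=\lambda_j$, the expected number of points violating the second condition is at most $ke^{-u}\le e^{-u/2}$.

For the third condition, put $\alpha_i=a_i(\lambda_j)$, $\eta=\tau/\lambda_j$ and
$$\Lambda=\frac{\mathbb E_{P_1}e^{-D/(2\lambda_j)}}{\mathbb E_{P_0}e^{-D/(2\lambda_j)}}.$$
Computing the Gaussian integrals gives
$$2\log\Lambda=\sum_i\Big[\frac{\eta(1-\alpha_i)\alpha_iv_i}{1+\eta(1-\alpha_i)}-\log\big(1+\eta(1-\alpha_i)\big)\Big]\le\eta\Big[2C_0\sqrt{\nu u}-\Big(1-\frac\eta2\Big)\sum_i(1-\alpha_i)^2\Big].$$
The inequality uses $p\in\mathcal T_j$, $v_i^{(j)}\le1$ and $\log(1+x)\ge x-x^2/2$. Since $1-\alpha_i\ge(1-a_i)/e$, (8) gives $\Lambda\le e^{-c\sqrt\nu}$. By Markov's inequality and (3),
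$$nP_1(B_j(p))\le ke^{Cu}\Lambda\le e^{-u/2}.$$
This proves the claim.

**Step 3: Neighbors and neighbors of neighbors.** A *path of length $j\le2$* is a sequence of distinct indices $i_0=0,i_1,\dots,i_j$ such that, for each $1\le l\le j$, the point $X_{i_l}$ is normal and lies in $B_{l-1}(X_{i_{l-1}})$. The path is *bad* if $X_{i_j}\notin\mathcal T_j$, or if the observations off the path are not $j$-regular at $X_{i_j}$.

For every $p$, (3) gives $dP_0/dQ_{p,\lambda_l}\le(k/n)e^{Cu_l}$ on $B_l(p)$. For fixed indices, the observations off the path are independent of those on it. Summing over the indices and using (10) and Step 2, the expected number of bad paths of length $j$ is at most
$$10\,e^{-u_j/2}\prod_{l<j}ke^{Cu_l}\longrightarrow0.$$

Suppose that there is no bad path, and write $x=X_0$. For $p\in\mathcal T_j$, (6) gives $\rho_j(p)=R_j+o(\lambda\nu)$. By (A1) and Lemma A.2(d), the gaps $R_0-R_1$ and $R_1-R_2$ are at least $c\lambda\nu$. We draw three conclusions.

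1. The $k+1$ nearest neighbors of $x$ are normal, and lie at squared distances $\rho_0(x)+O(\lambda u_0)$ from $x$.
2. Each $y\in N_k(x)$ ends a path of length one, so $y\in\mathcal T_1$. The first gap shows that $x\notin B_1(y)$. Hence the points of $N_k(y)$ are normal points off the path, at squared distances $\rho_1(y)+O(\lambda u_1)$ from $y$. In particular, $\hat d_\infty(y)<\|x-y\|$.
3. Each $y'\in N_k(y)$ ends a path of length two. So $\hat d_\infty(y')^2\le R_2+o(\lambda\nu)<\|y-y'\|^2$.

The last two conclusions give $\bar r(x)=\hat d_1(x)$ and $\bar r(y)=\hat d_1(y)$. Put
$$A=\sum_ia_i\big(v_i(x)-1\big),\qquad T(y)=\sum_ib_i\big(v_i(y)-v_i^{(1)}\big).$$
Uniformly in $q$ and in $y\in N_k(x)$, we have shown that
$$\hat d_q(x)^2=R_0+\lambda A+O(\lambda u_0),\qquad \hat d_q(y)^2=R_1+\lambda_1T(y)+O(\lambda u_1).$$
The first equation proves (1).

Every local score now equals $\hat d_q(x)$ divided by the arithmetic or harmonic mean of the $\hat d_q(y)$, for some $q$. We have $|A|,|T(y)|\le C\sqrt{\nu u_1}$, and $R_1\asymp R_0\ge\lambda\nu$ by Lemma A.2. So the second-order terms in the Taylor expansion of $\log F$ are $O(\lambda^2\nu u_1/R_0^2)=O(\lambda u_1/R_0)$. It follows that
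$$\frac{R_0}\lambda\log\frac{R_1F(x)^2}{R_0}=A-\frac\kappa k\sum_{y\in N_k(x)}T(y)+O(u_1).\tag{11}$$

**Step 4: The law of one neighbor.** In this step $x$ and $r$ are deterministic sequences, and $v=v(x)$. Assume that $r^2=\rho_0(x)+O(\lambda u_0)$. Assume also that $\sum_iw_i(v_i-1)=O(\sqrt\nu)$ for the four weight vectors $w_i=a_i^2$ and $w_i=a_i^2b_i^l(1-a_i)$, $l=0,1,2$.

Let $\Pi$ be $P_0$ conditioned on the ball $B(x,r)$, and put
$$U=\nu^{-1/2}\Big(T(Y)-\sum_ia_i^2(b_i+\gamma)(v_i-1)\Big).$$
We claim that, for each fixed $s\in\mathbb R$,
$$\log\mathbb E_\Pi e^{sU}=s^2S/\kappa^2+o(1).\tag{12}$$

Let $Q=Q_{x,\lambda}$ and $\tilde D=D/\lambda$. By (4),
$$T=\sum_ia_i^2b_i(v_i-1)+T^\circ,\qquad T^\circ=\sum_i\big[\pi_i(\xi_i^2-1)+\chi_i\xi_i\big],$$
where $\pi_i=b_i(1-a_i)$ and $\chi_i=2a_ib_i\sqrt{1-a_i}\,z_i$. We have $\sum_i(\pi_i^2+\chi_i^2)=O(\nu)$. Up to errors $O(\sqrt\nu)$,
$$\begin{aligned}\operatorname{Var}_QT&=2\sum_ib_i^2(1-a_i)(1-a_i+2a_i^2),\\ \Gamma:=\operatorname{Cov}_Q(T,\tilde D)&=2\sum_ia_ib_i(1-a_i)(1-2a_i),\\ \omega^2:=\operatorname{Var}_Q\tilde D&=2\sum_ia_i^2(3-2a_i).\end{aligned}\tag{13}$$
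These formulas are exact when $v=(1,\dots,1)$. They give
$$\Gamma/\omega^2=\gamma+o(1),\qquad \operatorname{Var}_QT-\Gamma^2/\omega^2=2\nu S/\kappa^2+o(\nu).$$

Put $\zeta=s/\sqrt\nu$, and let $Q^\zeta$ be the probability measure proportional to $e^{\zeta T^\circ}dQ$. Then
$$\log\mathbb E_Qe^{\zeta T^\circ}=\sum_i\Big[-\frac12\log(1-2\zeta\pi_i)-\zeta\pi_i+\frac{\zeta^2\chi_i^2}{2(1-2\zeta\pi_i)}\Big]=\frac{\zeta^2}2\operatorname{Var}_QT+o(1).$$
Under $Q^\zeta$, the $\xi_i$ are independent Gaussians with means $\zeta\chi_i/(1-2\zeta\pi_i)$ and variances $1/(1-2\zeta\pi_i)$. Substituting in (4), we find that $\tilde D$ has mean $\mathbb E_Q\tilde D+\zeta\Gamma+O(1)$ and variance $\omega^2(1+o(1))$. Lemma A.1 still applies to it.

Let
$$\Delta=r^2/\lambda-\mathbb E_Q\tilde D=\sum_ia_i^2(v_i-1)+O(u_0).$$
Integrating the density of $\tilde D$ against an exponential weight gives
$$I(\zeta):=\mathbb E_{Q^\zeta}\big[e^{(D-r^2)/(2\lambda)}\mathbf 1\{D\le r^2\}\big]=\frac2\omega\Big[\varphi\Big(\frac{\Delta-\zeta\Gamma}\omega\Big)+o(1)\Big].$$
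The argument of $\varphi$ is bounded. By (3), $\mathbb E_\Pi e^{\zeta T^\circ}=\mathbb E_Qe^{\zeta T^\circ}\cdot I(\zeta)/I(0)$. Hence
$$\log\mathbb E_\Pi e^{\zeta T^\circ}=\zeta\frac{\Gamma}{\omega^2}\Delta+\frac{\zeta^2}2\Big(\operatorname{Var}_QT-\frac{\Gamma^2}{\omega^2}\Big)+o(1),$$
which is (12).

**Step 5: Conclusion.** Condition on $X_0$, on the labels, and on the distance $r$ from $X_0$ to its $(k+1)$th nearest normal observation. The $k$ closer normal observations, taken in random order, are then i.i.d. with law $\Pi$. By Step 3, with probability tending to one they form $N_k(X_0)$, and $r$ satisfies the hypothesis of Step 4. By (9), the other hypotheses of Step 4 hold with probability arbitrarily close to one if their constants are large enough.

Pass to any subsequence along which $S$ and $\kappa$ converge, and along which $k$ is either constant or tends to infinity. By (12), $U$ converges to $N(0,2S/\kappa^2)$ in law and in its first two moments. In both cases, the mean $\bar U$ of $k$ independent copies is therefore asymptotically $N(0,2S/(k\kappa^2))$.

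The right side of (11) equals
$$\sum_ia_ig_i\big(v_i(X_0)-1\big)-\kappa\sqrt\nu\,\bar U+o(\sqrt\nu).$$
Dividing by $\sqrt{2\nu}$ proves (2). ∎

### B.2 Proof of Theorem 3.4

**Part 1.** Put $h_i=1-g_i=\kappa a_i(b_i+\gamma)$. Lemma A.2 gives $|h_i|\le\frac85a_i$ and
$$\langle h\rangle\ge\kappa\bar a(\bar a+\gamma)\ge\frac5{18}\bar a.$$
Also $1-V=\langle h(2-h)\rangle$.

If $\gamma\ge0$, then $0\le h_i\le8/5$, and so $1-V\ge\frac25\langle h\rangle\ge\bar a/9$.

If $\gamma<0$, then $\bar a>1/3$ and $-1/150\le-\kappa\gamma^2/4\le h_i\le8/7$. On this range $h(2-h)\ge\frac67h-\frac1{100}$. Hence $1-V\ge(\frac5{21}-\frac3{100})\bar a\ge\bar a/9$.

The bound $S\ge0$ is the Cauchy–Schwarz inequality in (13) with $v=(1,\dots,1)$. Since $(1-x)(1-x+2x^2)\le1$ on $[0,1]$, we also have $S\le\kappa^2\theta^2\le2$.

**Part 2.** We have $g_i=g(a_i)$, where
$$g(x)=1-\kappa\Big(\frac{\theta x^2}{1+(\theta-1)x}+\gamma x\Big),\qquad0\le x\le1.$$
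This function is strictly concave, with $g(0)=1$ and $g(1)=1-\kappa(1+\gamma)<1$. It can be negative near $1$, so we first control that end.

*Step 1: $G+g(1)\ge0$.* Put
$$s=\langle1-a\rangle,\qquad z=\frac{\sum_i(1-a_i)^2}{\sum_i(1-a_i)}.$$
Thus $z$ is the mean of $1-a_i$ under the weights $1-a_i$. By Chebyshev's association inequality, multiplying the weights by an increasing function of $a_i$ can only lower this mean. Applying this with $a_i^2/(1-a_i)$ and with $a_i^2$ gives
$$s\le z,\qquad\langle(1-a)^2\rangle\le sz.$$
By Jensen's inequality, $\langle2/a-1\rangle\ge(1+s)/(1-s)$. Lemma A.2(b) and the definition of $\gamma$ then give
$$\frac1\kappa\ge1-\frac{s(1-s)}{1+s}\,z\ge1-\frac z5,\qquad\gamma\le\frac{\theta\langle(1-a)^2\rangle}{1+2s}\le\frac{6z^2}{5(1+2z)}.$$
Since $4z(1-z/2)\le1+2z$, the second bound implies $\gamma(1-z/2)\le3z/10$. Therefore
$$(1+\gamma)(1-z/2)\le1-z/5\le1/\kappa.$$
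By concavity, $g(x)\ge1-x+xg(1)$. Averaging with the weights $1-a_i$ yields
$$G\ge z+(1-z)g(1).\tag{14}$$
Hence $G+g(1)\ge2-\kappa(1+\gamma)(2-z)\ge0$.

Inequality (14) also shows that $G>g(1)$. Substituting $g(1)\ge-G$ in it gives
$$G\ge z/2>0.\tag{15}$$

*Step 2: A sign-change argument.* If $G\ge1$, then $G>\sqrt V$ by part 1. Otherwise there is a unique $x_0\in(0,1)$ with $g(x_0)=G$. The function $g-G$ is positive to the left of $x_0$ and negative to the right.

The function $\ell(x)=(1-x)/x^2$ is convex on $(0,1]$. Therefore
$$\Psi(x)=g(x)+G-2G\,\ell(x)/\ell(x_0)$$
is strictly concave. We have $\Psi(x_0)=0$, and $\Psi(1)\ge0$ by Step 1. So $\Psi$ is negative on $(0,x_0)$ and positive on $(x_0,1)$. It follows that $(g-G)\Psi\le0$ on $(0,1)$, with equality only at $x_0$. Averaging with the weights $a_i^2$ gives
$$V-G^2\le\frac{2G}{\nu\,\ell(x_0)}\sum_i(1-a_i)(g_i-G)=0.$$
Equality forces $a_i=x_0$ for all $i$. Conversely, if all the $a_i$ are equal, then $g_i=G>0$ for all $i$, and $\sqrt V=G$.

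**Part 3.** By concavity, $g_i\ge\min\{1,g_1\}$ for all $i$. Since $V<1$, some $g_i$ is less than $1$. Hence $g_1=\min_ig_i\le\langle g\rangle\le\sqrt V$. ∎

### B.3 Proof of Corollary 3.5

A normal point corresponds to $H=0$, and an anomaly to $H\sim N(0,\tau I_d)$. In the second case, (A2), (8) and Chebyshev's inequality give
$$\frac{M(H)}{\sqrt{2\nu}}=\delta+o_P(1),\qquad\frac1{\sqrt{2\nu}}\sum_i\frac{g_iH_i^2}{\sigma_i+\lambda}=G\delta+o_P(1).$$

Pass to a subsequence along which $G$, $V$ and $S/k$ converge. Apply Theorem 3.3, expansion (9) and Lyapunov's central limit theorem. The normalized distance score tends to $N(0,1)$ for a normal point and to $N(\delta,1)$ for an anomaly. The normalized local score tends to $N(0,V+S/k)$ and to $N(G\delta,V+S/k)$, respectively.

By (8) and (15), $G$ is bounded away from zero. The formulas for the power and the AUC follow. If $V+S/k\to0$, they remain valid, since the power, the AUC and both formulas then tend to $1$.

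Theorem 3.4 gives $\mathcal E\ge G^2/(G^2+2/k)$, which tends to $1$ if $k\to\infty$. It also gives, with (8),
$$|1-G|\le\frac Cd\sum_ia_i\le C\sqrt{\nu/d}.$$
The remaining claims follow from part 1 of that theorem and from $\langle a\rangle\ge c_0$. ∎

## C Computations for the Examples

**Power-law spectrum.** Here $a_i(t)=1/(1+it)$. Riemann sums show that $tK(t,v^{(0)})\to1$ whenever $t\to0$ and $td\to\infty$. So $\lambda\sim1/L$ and $\nu\sim L$. Likewise, $\langle f(a)\rangle\to\int_0^1f(x)\,dx$ for every continuous $f$.

Put $b(x)=\theta x/(1+(\theta-1)x)$. In the limit, the equation for $\lambda_1$ becomes
$$2(\theta-1)=\theta^2\int_0^1\frac{x(1-x)}{(1+(\theta-1)x)^2}\,dx,$$
whose solution is $\theta\approx1.0908$. Both $R_0$ and $R_1$ equal $2\log(d\lambda)+O(1)$, so $\kappa\to1/\theta$. Integration by parts gives, in the limit,
$$2\gamma=\theta\int_0^1(1-b(x))(1-2x)\,dx=\theta\int_0^1x(1-x)\,b'(x)\,dx=2(\theta-1).$$
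The limiting filter is therefore
$$g(x)=1-\frac{x^2}{1+(\theta-1)x}-\Big(1-\frac1\theta\Big)x,$$
which vanishes at $x=1$. Since $a_1\to1$, we get $g_1\to0$. Finally, $G\to1$ and
$$V\to\int_0^1g(x)^2dx\approx0.506,\qquad S\to\int_0^1\frac{(1-x)(1-x+2x^2)}{(1+(\theta-1)x)^2}\,dx-2\Big(1-\frac1\theta\Big)^2\approx0.455.$$

**Nearly low-rank spectrum.** Let $w=\lim(1-a_1)$, which tends to zero as $\lim L/r$ grows. By (7) and Lemma A.2, in the limit we have $\theta,\kappa,b_1=1+O(w)$ and $\gamma=O(w)$. Hence $V=O(w^2)$ and $S=O(w)$, while $G\to1$. It follows that $\liminf\mathcal E\ge c/w$ for every $k$.
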